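\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\De}{\boldsymbol{\Delta}}
\newcommand{\ro}{\boldsymbol{\rho}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}
\title{Global Convergence of an AMP Variant to the LASSO Solution:\\
The Critical Matrix Norm and How to Remove It}
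\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The LASSO estimates a sparse vector by $\ell_1$ penalized least squares, and approximate message passing (AMP) is a fast way to compute it. Ma, Kang, Silverstein, and Baron introduced a variant, eAMP, with a parameter $e$. They proved that it is locally stable at the LASSO solution in finite dimensions, and left global convergence open. We settle this question. For an $n\times N$ matrix with largest singular value below $\sqrt e\,(1-N/n)$, eAMP converges linearly from every initial state, with no assumption of uniqueness or genericity. For each $e<1$ this threshold is optimal up to a factor depending only on $e$, and no rule that selects $e<1$ from the largest singular value makes eAMP globally convergent. We then remove the threshold. After a change of the stepsize schedule and a clipping of coordinates that reach zero, the algorithm converges linearly for every matrix, data vector, and initial state, at an explicit rate. Near a nondegenerate solution it obeys the same recursion as eAMP. With a restart rule, the guarantee extends to the exact boundary of local stability.
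\end{abstract}

\section{Introduction}

Given $\A\in\mathbb R^{n\times N}$, $\y\in\mathbb R^n$, and $\gamma>0$, the LASSO is the problem
\begin{equation}
\min_{\x\in\mathbb R^N}\Big\{F(\x):=\tfrac12\|\y-\A\x\|^2+f(\x)\Big\},\qquad f(\x):=\gamma\|\x\|_1,
\label{eq:lasso}
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. We write $\smax(\A)$ for the largest singular value of $\A$ and set $L:=\smax^2(\A)$. Approximate message passing (AMP)~\cite{DMM} often solves \eqref{eq:lasso} in few iterations. Its classical guarantees concern Gaussian matrices, and either let $N\to\infty$ before the iteration number $t$~\cite{BM} or let $t$ grow slowly with $N$~\cite{Rush}. They do not describe the limit $t\to\infty$ on a fixed instance.

Several works address fixed instances. Rangan et al.~\cite{RSFS} related AMP to the primal dual hybrid gradient (PDHG) method. They showed that damping yields global convergence for quadratic objectives and, with fixed stepsizes, local stability for smooth strictly convex ones. ADMM-GAMP~\cite{RFSK} converges globally under smoothness and strict convexity. These hypotheses exclude \eqref{eq:lasso}. The method of Zhu et al.~\cite{ZMLL} treats the LASSO under genericity conditions, but solves a least squares problem at every iteration.

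The work closest to ours is that of Ma et al.~\cite{MKSB}. Their algorithm, eAMP, keeps the adaptive stepsizes of AMP. Their Proposition~1 states that it is almost surely locally stable when $\A$ has a continuous distribution and $0<e<\min\{1,4/(L+2)\}$. On the evidence of simulations, they suggested that it might converge globally. We go beyond their proposition in three respects:\\
$\bullet$ For eAMP itself, we prove global linear convergence when $\smax(\A)<\sqrt e\,(1-N/n)$, and show that the order $1-N/n$ cannot be improved (Proposition~\ref{prop:eamp}). Convergence can fail from the zero initialization for every pair $(e,L)$ in the range above.\\
$\bullet$ A corrected algorithm, with the same cost per iteration and the same local recursion, converges globally and linearly throughout that range, on every instance (Proposition~\ref{prop:clip}).\\
$\bullet$ With restarts, the same holds in the larger, solution dependent range that is tight for local stability (Proposition~\ref{prop:restart}).

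The size of these ranges is the main difficulty. As we will see, eAMP is a heavy ball method with stepsize $e$, a momentum $\beta$ that jumps with the support size, and an extra nonsmooth term. The standard descent argument for proximal heavy ball methods~\cite{iPiano} requires $eL<2(1-\beta)$. Local stability only requires Polyak's condition $eL<2(1+\beta)$~\cite{Polyak}, under which the heavy ball method can cycle on nonquadratic objectives~\cite{LRP}. Inertial proximal methods with constant parameters and strongly convex objectives are studied in~\cite{iPiasco}, and PDHG with small fixed stepsizes in~\cite{HYY}. Here we reach Polyak's bound with varying momentum and without strong convexity.

Several of our tools are borrowed. The energy \eqref{eq:energy} adapts the classical discrete energy of the leapfrog scheme. Stopping a coordinate at zero is familiar from orthant-wise methods~\cite{AG}, and correcting the memory accordingly is a form of anti-windup~\cite{AR}. Restarting momentum is also a known device~\cite{OC}, as is the derivation of linear rates from error bounds~\cite{Hoffman,BNPS}.

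\section{Proposed Algorithm}
\label{sec:algo}

Let $\eta(u;\vartheta)=\sgn(u)(|u|-\vartheta)_+$, applied coordinatewise, and let $\|\x\|_0$ count the nonzero entries of $\x$. For $e\in(0,1]$ and an initial state $(\x^0,\s^0,\tau_0)$ with $\tau_0>0$, eAMP is the iteration
\begin{equation}
\begin{split}
\s^{t+1}&=\Big(1-\frac e{\tau_t}\Big)\s^t+\frac e{\tau_t}(\A\x^t-\y),\\
\x^{t+1}&=\eta(\x^t-\tau_t\A^T\s^{t+1};\gamma\tau_t),\qquad
\tau_{t+1}=1+\frac{\|\x^{t+1}\|_0}{n}\,\tau_t .
\end{split}
\label{eq:eamp}
\end{equation}
The case $e=1$ is AMP with thresholds $\gamma\tau_t$. The \emph{zero initialization} is $(\mathbf 0,\mathbf 0,1)$.

Put $\g(\x):=\A^T(\A\x-\y)$. A solution $\x^*$ with support $K$ is \emph{nondegenerate} if $|g_i(\x^*)|<\gamma$ for all $i\notin K$. Let $\Hb$ be the principal submatrix of $\A^T\A$ indexed by $K$, and let $M\le L$ be its largest eigenvalue ($M=0$ if $K=\emptyset$). At a unique nondegenerate solution with $|K|<n$, the eigenvalue computation in~\cite{MKSB} gives local stability for
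\begin{equation}
0<e<\min\Big\{1,\ \frac4{M+2(1-|K|/n)}\Big\},
\label{eq:tight}
\end{equation}
and hence for
\begin{equation}
0<e<\min\{1,\ 4/(L+2)\}.
\label{eq:apriori}
\end{equation}

Algorithm~\ref{algo} modifies \eqref{eq:eamp} in two ways. It is written in terms of a memory vector $\m^t$, which plays the role of $\A^T\s^t$.

The first change is to the schedule. We replace $e$ by the fraction in \eqref{eq:tight}, evaluated at the current support size and with a parameter $\Lambda$ in place of $M$. The update of $\tau_t$ is relaxed by the same factor, and a floor $\delta$ keeps $\tau_t$ bounded. The choice $\delta=1/n$ leaves every equilibrium of \eqref{eq:eamp} unchanged.

The second change is a clip. If the input of $\eta$ at a nonzero coordinate would pass the nearer edge of $[-\gamma\tau_t,\gamma\tau_t]$, we adjust the memory so that the input stops at that edge. An iteration still costs one product with $\A$ and one with $\A^T$.

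\begin{algorithm}[ht]
\caption{Clipped eAMP}
\label{algo}
\textbf{Input:} $\A$, $\y$, $\gamma$, $\Lambda\ge2$, $\delta\in(0,1]$\\
\textbf{Initialization:} any $\x^0,\m^0\in\mathbb R^N$ and $\tau_{-1}\in[1,1/\delta]$\\
\textbf{for} $t=0,1,2,\ldots$ \textbf{do}
\begin{align*}
a_t&=\max\Big\{1-\frac{\|\x^t\|_0}n,\ \delta\Big\},\qquad
e_t=\frac4{\Lambda+2a_t},\qquad
\tau_t=e_t+(1-e_ta_t)\tau_{t-1}\\
\widetilde\m^{t+1}&=\Big(1-\frac{e_t}{\tau_t}\Big)\m^t+\frac{e_t}{\tau_t}\,\g(\x^t)\\
m_i^{t+1}&=\begin{cases}
\min\{\widetilde m_i^{t+1},\ x_i^t/\tau_t-\gamma\},&x_i^t>0\\
\max\{\widetilde m_i^{t+1},\ x_i^t/\tau_t+\gamma\},&x_i^t<0\\
\widetilde m_i^{t+1},&x_i^t=0
\end{cases}\\
\x^{t+1}&=\eta(\x^t-\tau_t\m^{t+1};\gamma\tau_t)
\end{align*}
\end{algorithm}

One identity describes both algorithms. For eAMP, set $e_t=e$ and $\m^t=\widetilde\m^t=\A^T\s^t$. Let $\rb^t=\A\x^t-\y$ and $\g^t=\g(\x^t)$. For $t\ge1$ define
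\begin{equation*}
\De^t=\x^t-\x^{t-1},\qquad
\p^t=-\m^t-\frac{\De^t}{\tau_{t-1}},\qquad
\ro^t=\g^t+\p^t,\qquad
\alpha_t=1-\frac{e_t}{\tau_t},\qquad
\beta_t=\frac{\tau_t-e_t}{\tau_{t-1}}.
\end{equation*}
Soft thresholding is the proximal map of the $\ell_1$ norm, so $\p^t\in\partial f(\x^t)$ and $\ro^t\in\partial F(\x^t)$. Let $\cb^t=(\tau_t/e_t)(\widetilde\m^{t+1}-\m^{t+1})$. Substituting the memory update and $\m^t=-\p^t-\De^t/\tau_{t-1}$ into $\De^{t+1}=-\tau_t(\m^{t+1}+\p^{t+1})$ gives
\begin{equation}
\De^{t+1}-\beta_t\De^t+e_t(\g^t+\q^t)=\mathbf 0,\qquad
\q^t:=\p^{t+1}+\Big(\frac{\tau_t}{e_t}-1\Big)(\p^{t+1}-\p^t)-\cb^t .
\label{eq:inertial}
\end{equation}

\section{Global Convergence Analysis}

\subsection{Assumptions and Preliminaries}

We assume only that $\gamma>0$ and $\A\ne\mathbf 0$. Solutions then exist, but they may be nonunique or degenerate. Let $F^*=\min F$, $G(\x)=F(\x)-F^*$, $G_t=G(\x^t)$, and $D_t=\|\De^t\|$. \emph{Linear convergence} means that $\|\x^t-\x^\infty\|$ is bounded by a decaying geometric sequence for some solution $\x^\infty$. The first lemma is known; see, e.g.,~\cite{BNPS}.

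\begin{lemma}
\label{lem:eb}
For every $B\ge0$ there is $\mu=\mu(B)>0$ such that $G(\x)\le\|\ro\|^2/\mu$ whenever $G(\x)\le B$ and $\ro\in\partial F(\x)$.
\end{lemma}

\begin{proof}
Fix a solution $\x^*$. Then $G(\x)=\frac12\|\A(\x-\x^*)\|^2+\phi(\x)$, where $\phi(\x)=f(\x)+\langle\g(\x^*),\x\rangle\ge0$ is a maximum of finitely many linear functions. The solution set is therefore the polyhedron $X=\{\x:\A\x=\A\x^*,\ \phi(\x)\le0\}$. Hoffman's theorem~\cite{Hoffman} bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining linear constraints. Thus $\mathrm{dist}(\x,X)\le C(\sqrt{2G(\x)}+G(\x))\le C(\sqrt2+\sqrt B)\sqrt{G(\x)}$. Convexity gives $G(\x)\le\|\ro\|\,\mathrm{dist}(\x,X)$, and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:rate}
Let $\theta\in[0,1)$, $c_2\ge1$, and $c_3\ge c_1>0$. Suppose that nonnegative numbers satisfy
\begin{equation}
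V_{t+1}+c_1D_{t+1}^2\le V_t,\qquad
R_{t+1}\le\theta R_t+c_2(D_t+D_{t+1}),\qquad
V_t\le c_3(R_t^2+D_t^2).
\label{eq:three}
\end{equation}
Put $\zeta=c_1(1-\theta)/(8c_2^2)$, $\varrho=\zeta(1-\theta)/(2c_3)$, and $W_t=V_t+\frac{c_1}2D_t^2+\zeta R_t^2$. Then $W_{t+1}\le(1-\varrho)W_t$.
\end{lemma}

\begin{proof}
By convexity of the square, $R_{t+1}^2\le\theta R_t^2+2c_2^2(D_t^2+D_{t+1}^2)/(1-\theta)$. Hence
\[
W_t-W_{t+1}\ge\tfrac{c_1}4D_t^2+\zeta(1-\theta)R_t^2\ge\zeta(1-\theta)(R_t^2+D_t^2).
\]
The last inequality in \eqref{eq:three} gives $W_t\le2c_3(R_t^2+D_t^2)$, which completes the proof.
\end{proof}

If \eqref{eq:three} holds for all large $t$ with $V_t\ge G_t$, then $D_t$ and $G_t$ decay geometrically, and linear convergence follows.

\subsection{The Critical Matrix Norm for eAMP}

\begin{prop}
\label{prop:eamp}
Write $\kappa=N/n$.
\begin{enumerate}
\item[(a)] Let $e\in(0,1]$ and $\kappa<1$. If
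\begin{equation}
L<\max\big\{e(1-\kappa)^2,\ 2(1-\kappa/e)\big\},
\label{eq:suff}
\end{equation}
then eAMP converges linearly for every $\y$, $\gamma$, and initial state.
\item[(b)] For each $e\in(0,1)$ there is $C(e)<\infty$ with the following property. For all $n,N$ and all $\sigma>C(e)(1-\kappa)_+$, there are an $n\times N$ instance with $\smax(\A)\le\sigma$ and an initial state from which eAMP does not converge to a solution.
\item[(c)] For each $e\in(0,1)$ and $L>0$ there is an instance with $\smax^2(\A)=L$ whose solution is unique, is nondegenerate, and has fewer than $n$ nonzero entries, but is not the limit of eAMP from the zero initialization.
\end{enumerate}
\end{prop}

For $e<1$, the critical value of $\smax(\A)$ thus lies between $\sqrt e\,(1-N/n)_+$ and $C(e)(1-N/n)_+$. The failures have a simple cause. When coordinates become nonzero, $\tau_t$ grows and the momentum $\beta_t$ exceeds one. The resulting oscillation drives these coordinates back to zero, which resets $\tau_t$. The next lemma describes one such excursion.

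\begin{lemma}
\label{lem:osc}
For each $e\in(0,1)$ there is $\varepsilon\in(0,1)$ such that, whenever $0<h\le\varepsilon^2$, $0\le1-b\le\varepsilon\sqrt h$, and $d\in[0,h]$, the sequence
\begin{equation}
z_0=0,\quad z_1=d,\quad
z_{j+1}=z_j+\beta_j(z_j-z_{j-1})-h(z_j-1),\qquad
\beta_j=1+\frac{b^j-e}{1+b+\dots+b^{j-1}},
\label{eq:z}
\end{equation}
has a negative term.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of parameters $(h,b,d)$ with $h\to0$ and $(1-b)/\sqrt h\to0$ for which all $z_j\ge0$. Limits below are taken along this sequence. For each fixed $S$, we have $b^j\to1$ and therefore
\begin{equation}
j(\beta_j-1)\to1-e\quad\text{uniformly for }1\le j\le S/\sqrt h .
\label{eq:betalim}
\end{equation}
In particular, eventually $1\le\beta_j\le2$ in this range. Put $u_j=z_j-1\ge-1$ and $v_j=(u_j-u_{j-1})/\sqrt h$, so that
\begin{equation}
v_{j+1}=\beta_jv_j-\sqrt h\,u_j,\qquad u_{j+1}=u_j+\sqrt h\,v_{j+1}.
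\label{eq:euler}
\end{equation}
Let $I_j=u_j^2-\sqrt h\,u_jv_j+v_j^2\ge(u_j^2+v_j^2)/2$. In the same range of $j$,
\[
I_{j+1}-I_j=(\beta_j-1)\,v_j\big((1+\beta_j)v_j-\sqrt h\,u_j\big)\ge-hu_j^2/8\ge-hI_j/4 .
\]
Since $I_1\to1$, eventually $I_{j_0}\ge1/4$ at $j_0=\lceil1/\sqrt h\,\rceil$.

Divide $(u_j,v_j)$ by $\sqrt{I_{j_0}}$, and pass to a subsequence along which the normalized value at $j_0$ converges to a unit vector. By \eqref{eq:betalim}, the recursion \eqref{eq:euler} is a consistent Euler scheme, with step $\sqrt h$ and time $r=j\sqrt h$, for the linear equation
\[
U''=\frac{1-e}{r}\,U'-U,\qquad r\ge1 .
\]
The normalized $u_j$ therefore converge, uniformly on bounded intervals of $r$, to a nonzero solution with $U\ge-2$ on $[1,\infty)$. Now $Y=r^{-(1-e)/2}U$ solves $Y''+(1+O(r^{-2}))Y=0$. The perturbation is integrable, so $Y(r)=C\cos(r-\varphi)+o(1)$ with $C\ne0$. As $e<1$, $U$ is unbounded below, a contradiction.
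\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eamp}]
(a) Fix $T>1/(1-\kappa)$. Since $1\le\tau_{t+1}\le1+\kappa\tau_t$, we may restrict attention to $t$ so large that $\tau_{t-1},\tau_t\in[1,T]$. Let $\xib^t=\s^t-\rb^t$ and $R_t=\|\xib^t\|$. From \eqref{eq:eamp},
\begin{equation}
\xib^{t+1}=\alpha_t\xib^t-\A\De^{t+1},\qquad
\ro^t=-\A^T\xib^t-\De^t/\tau_{t-1}.
\label{eq:xi}
\end{equation}
The first identity gives the second inequality in \eqref{eq:three}, with $\theta=1-e/T$ and $c_2=1+\sqrt L$.

Suppose that $L<e(1-\kappa)^2$, and choose $T$ with $LT^2<e$. Because $\p^{t+1}\in\partial f(\x^{t+1})$ and $\g^t+\p^{t+1}=-\alpha_t\A^T\xib^t-\De^{t+1}/\tau_t$,
\[
G_{t+1}-G_t\le\langle\g^t+\p^{t+1},\De^{t+1}\rangle+\tfrac12\|\A\De^{t+1}\|^2
=-\frac{D_{t+1}^2}{\tau_t}+\frac{R_{t+1}^2-\alpha_t^2R_t^2}2 .
\]
By \eqref{eq:xi} and convexity, $R_{t+1}^2\le\alpha_tR_t^2+(L\tau_t/e)D_{t+1}^2$. Since $2\alpha_t\le1+\alpha_t^2$, the function $V_t=G_t+R_t^2/2$ satisfies the first inequality in \eqref{eq:three} with $c_1=1/T-LT/e>0$.

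Suppose instead that $L<2(1-\kappa/e)$. Here we follow the descent argument of~\cite{iPiano}. We have $0\le\beta_t=\|\x^t\|_0/n+(1-e)/\tau_{t-1}\le\bar\beta:=\kappa+1-e$. Since $\cb^t=\mathbf 0$ and $\partial f$ is monotone, $\langle\q^t,\De^{t+1}\rangle\ge f(\x^{t+1})-f(\x^t)$. Pairing \eqref{eq:inertial} with $\De^{t+1}$ gives
\[
(1-eL/2)D_{t+1}^2+e(G_{t+1}-G_t)\le\bar\beta D_tD_{t+1}\le\bar\beta(D_t^2+D_{t+1}^2)/2 .
\]
Thus $V_t=G_t+\bar\beta D_t^2/(2e)$ satisfies the first inequality in \eqref{eq:three} with $c_1=1-L/2-\kappa/e>0$.

In both cases $G_t$ is bounded, so Lemma~\ref{lem:eb} and the second identity in \eqref{eq:xi} give the third inequality for some $c_3\ge c_1$. Lemma~\ref{lem:rate} proves (a).

\emph{A family of failing instances.} Let $1\le k\le\min\{n,N\}$, $b=k/n$, and $h>0$. Assume that \eqref{eq:z} has a negative term for every $d\in[0,h]$. By continuity in $d$ and compactness, there are $J$ and $B$ such that, for every such $d$, a negative term occurs by index $J$ and $|z_j|\le B$ for $j\le J$. Fix $0<\chi\le\gamma/B$.

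Let $\A$ have mutually orthogonal columns, of which the first $k$ have squared norm $h/e$. The others may be zero. Choose $\y$ in the span of the first $k$ columns with $[\A^T\y]_i=\gamma+h\chi/e$ for $i\le k$. The solution is unique and nondegenerate. Its first $k$ entries equal $\chi$ and the rest vanish.

Run eAMP from the zero initialization. The last $N-k$ coordinates stay at zero, and the first $k$ share a value $x_t$. With $\psi_t=m_1^t+\gamma$ we have
\[
\psi_{t+1}=\alpha_t\psi_t+\frac h{\tau_t}(x_t-\chi),\qquad
x_{t+1}=(x_t-\tau_t\psi_{t+1})_+\quad\text{if }x_t-\tau_t\psi_{t+1}\ge-2\gamma\tau_t .
\]
Say that the iteration is \emph{at rest} if $x_t=0$, $\tau_t=1$, and $0\le\psi_t\le2\gamma$. This holds at $t=0$. At rest, $\psi_{t+1}=(1-e)\psi_t-h\chi$. So either the next state is at rest, or $x_{t+1}=\chi d$ with $d\in(0,h]$.

In the second case, induction shows that $x_{t+j}=\chi z_j$ and $\tau_{t+j}=1+b+\dots+b^j$ as long as $z_1,\dots,z_j>0$. At the first index $j\ge2$ with $z_j\le0$, which satisfies $j\le J$, we have
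\[
\psi_{t+j}=\chi(z_{j-1}-z_j)/\tau_{t+j-1}\in[0,2\gamma].
\]
Hence $x_{t+j}=0$, and the iteration is at rest again. Thus $\x^t=\mathbf 0$ infinitely often, and $\x^t$ does not tend to the solution.

(b) Take $\varepsilon$ from Lemma~\ref{lem:osc} and $C(e)=2/(\varepsilon^2\sqrt e)$. If $\kappa\ge1$, use the family above with $k=n$ and $h$ arbitrarily small. If $0<1-\kappa\le\varepsilon^2$, use it with $k=N$ and $\sqrt h=(1-\kappa)/\varepsilon$; then $\smax(\A)=\sqrt{h/e}\le C(e)(1-\kappa)$.

If $1-\kappa>\varepsilon^2$, let $\y=\mathbf 0$ and let only the first column of $\A$ be nonzero, with norm $2/\sqrt e\le C(e)(1-\kappa)$. Put $\tau=n/(n-1)$ and $\alpha=1-e/\tau$. Substitution shows that
\[
\tau_t=\tau,\qquad x_1^t=(-1)^t\,\frac{\gamma\tau(1+\alpha)}{2(1-\alpha)},\qquad
m_1^{t+1}=\frac{4x_1^t}{\tau(1+\alpha)}
\]
is an orbit of period two.

(c) Use the family with $N=n$, $k=n-1$, and $\sqrt h=1/(\varepsilon n)$, where $n$ is so large that $h\le\min\{\varepsilon^2,eL\}$. Give the last column squared norm $L$.
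\end{proof}

\subsection{Convergence of the Clipped Algorithm}

Algorithm~\ref{algo} is not subject to the restriction in Proposition~\ref{prop:eamp}.

\begin{prop}
\label{prop:clip}
Let $\Lambda\ge2$, $\nu:=\Lambda-L>0$, and $\delta\in(0,1]$.
\begin{enumerate}
\item[(a)] For every instance and initialization, Algorithm~\ref{algo} converges to a solution $\x^\infty$. For $t\ge1$,
\begin{equation}
G_t\le W_1(1-\varrho)^{t-1},\qquad
\varrho=\frac{\nu^2\delta^3}{8\Lambda^4(1+L)^2(\Lambda+24/\mu)},
\label{eq:rate}
\end{equation}
and $\|\x^t-\x^\infty\|^2\le32W_1(1-\varrho)^{t-1}/(\nu\varrho^2)$. Here $W_1$, defined in the proof, is determined by the first iteration, and $\mu=\mu(W_1)$ is given by Lemma~\ref{lem:eb}.
\item[(b)] Suppose that $\x^\infty$ is nondegenerate, with support $K$. Put $\widehat a=\max\{1-|K|/n,\delta\}$, $\widehat e=4/(\Lambda+2\widehat a)$, and $\alpha=1-\widehat e\,\widehat a$. After finitely many iterations no coordinate is clipped, $\x^t$ has support $K$, and $\ub^t=(\x^t-\x^\infty)_K$ satisfies
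\begin{equation}
\ub^{t+1}=\big((1+\alpha)\I-\widehat e\,\Hb\big)\ub^t-\alpha\ub^{t-1}.
\label{eq:local}
\end{equation}
\end{enumerate}
\end{prop}

When $1-|K|/n\ge\delta$, \eqref{eq:local} is exactly the recursion that eAMP with $e=\widehat e$ obeys near $\x^\infty$ at its equilibrium stepsize $\tau=1/\widehat a$. Every $e$ in \eqref{eq:apriori} arises in this way, because $\Lambda=4/e-2\widehat a$ exceeds both $2$ and $L$. The corrections therefore leave the local recursion intact over the whole range \eqref{eq:apriori}.

\begin{proof}
For Algorithm~\ref{algo},
\[
\beta_t=1-e_ta_t=\frac{\Lambda-2a_t}{\Lambda+2a_t}\in[0,1),\qquad
\tau_t=\frac{1-\beta_t}{a_t}+\beta_t\tau_{t-1}.
\]
Hence $\tau_t\in[1,1/\delta]$ and $\tau_t\ge e_t\ge2/\Lambda$. With $\theta:=1-\delta/\Lambda\ge1/2$, it follows that $0\le\alpha_t\le1-2\delta/\Lambda\le\theta^2$.

If $x_i^t\ne0$, the clip ensures that $p_i^{t+1}=\gamma\sgn(x_i^t)$. Thus, for every $t\ge1$,
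\begin{equation}
\p^t\in\partial f(\x^t)\cap\partial f(\x^{t-1}),\qquad
\|\A\De^t\|^2\le(\Lambda-\nu)D_t^2 .
\label{eq:consistent}
\end{equation}
We will verify \eqref{eq:three}, using the hypothesis on $\Lambda-L$ only through \eqref{eq:consistent} and $0<\nu\le\Lambda$.

\emph{Step 1: effect of the clip.} We claim that
\begin{equation}
\langle\q^t,\x^{t+1}-\z\rangle\ge f(\x^{t+1})-f(\z)\qquad\text{for both }\z=\x^t\text{ and }\z=\x^{t-1}.
\label{eq:key}
\end{equation}
Consider the three terms of $\q^t$ in \eqref{eq:inertial}. The first contributes at least the right side of \eqref{eq:key}. The second contributes a nonnegative amount, because $\p^t\in\partial f(\z)$, $\partial f$ is monotone, and $\tau_t\ge e_t$. For the third, suppose that $c_i^t\ne0$. Then $x_i^{t+1}=0$, and $c_i^t$ has the sign of $x_i^t$. Also $p_i^t=\gamma\sgn(x_i^t)$ and $\p^t\in\partial f(\z)$, so $z_ix_i^t\ge0$. Hence $-c_i^t(x_i^{t+1}-z_i)=c_i^tz_i\ge0$, which proves \eqref{eq:key}.

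\emph{Step 2: energy.} Let $\w^t=\x^{t+1}-\x^{t-1}=\De^{t+1}+\De^t$. Dividing \eqref{eq:inertial} by $e_t$ gives
\begin{equation}
\frac\Lambda4(\De^{t+1}-\De^t)+\frac{a_t}2\w^t+\g^t+\q^t=\mathbf 0 .
\label{eq:leapfrog}
\end{equation}
The schedule was chosen to make the first coefficient independent of $t$. Define
\begin{equation}
E_t=\frac\Lambda4D_t^2+\langle\rb^t,\rb^{t-1}\rangle+f(\x^t)+f(\x^{t-1})-2F^* .
\label{eq:energy}
\end{equation}
Pair \eqref{eq:leapfrog} with $\w^t$. Since $\langle\g^t,\w^t\rangle=\langle\rb^t,\rb^{t+1}-\rb^{t-1}\rangle$, inequality \eqref{eq:key} with $\z=\x^{t-1}$ yields
\begin{equation}
E_{t+1}+\tfrac\delta2\|\w^t\|^2\le E_t .
\label{eq:Edec}
\end{equation}
Let $\bar\x^t=(\x^t+\x^{t-1})/2$. We have $\langle\rb^t,\rb^{t-1}\rangle=\|\A\bar\x^t-\y\|^2-\|\A\De^t\|^2/4$. Convexity of $f$ and \eqref{eq:consistent} then give
\begin{equation}
E_t\ge2G(\bar\x^t)+\tfrac\nu4D_t^2\ge0 .
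\label{eq:Epos}
\end{equation}

\emph{Step 3: descent.} In \eqref{eq:leapfrog}, write $\De^{t+1}-\De^t=2\De^{t+1}-\w^t$ and pair with $\De^{t+1}$. By \eqref{eq:key} with $\z=\x^t$,
\[
\langle\g^t+\q^t,\De^{t+1}\rangle\ge G_{t+1}-G_t-\tfrac12\|\A\De^{t+1}\|^2 .
\]
Using \eqref{eq:consistent} at time $t+1$, we obtain
\[
\frac\nu2D_{t+1}^2+G_{t+1}-G_t\le\frac\Lambda4\|\w^t\|D_{t+1}
\le\frac\nu4D_{t+1}^2+\frac{\Lambda^2}{16\nu}\|\w^t\|^2 .
\]
Set $\omega=\Lambda^2/(8\nu\delta)\ge1/4$ and $V_t=G_t+\omega E_t\ge G_t$. By \eqref{eq:Edec}, the first inequality in \eqref{eq:three} holds with $c_1=\nu/4$.

\emph{Step 4: the subgradient.} If coordinate $i$ is not clipped at iteration $t$, then \eqref{eq:inertial} gives
\[
\rho_i^{t+1}=\alpha_t\rho_i^t+\frac{\beta_t\Delta_i^t-\Delta_i^{t+1}}{\tau_t}+[\A^T\A\De^{t+1}]_i .
\]
If it is clipped, then $p_i^{t+1}=p_i^t$, so $\rho_i^{t+1}=\rho_i^t+[\A^T\A\De^{t+1}]_i$. In that case $x_i^t\ne0=x_i^{t+1}$. Define $\bar\rho_i^t=|\rho_i^t|$ if $x_i^t\ne0$, and $\bar\rho_i^t=\theta|\rho_i^t|$ otherwise. Since $\alpha_t\le\theta^2$, in both cases
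\[
\bar\rho_i^{t+1}\le\theta\bar\rho_i^t+|\Delta_i^t|+|\Delta_i^{t+1}|+\big|[\A^T\A\De^{t+1}]_i\big| .
\]
Thus $R_t=\|\bar\ro^t\|$ satisfies the second inequality in \eqref{eq:three} with $c_2=1+L$. Moreover $R_t\le\|\ro^t\|\le2R_t$. Define $\zeta$ and $W_t$ as in Lemma~\ref{lem:rate}; neither involves $c_3$.

\emph{Step 5: the rate.} By \eqref{eq:consistent}, $f(\x^{t-1})=f(\x^t)-\langle\p^t,\De^t\rangle$. Consequently
\[
E_t=2G_t-\langle\ro^t,\De^t\rangle+\frac\Lambda4D_t^2\le2G_t+\frac{\|\ro^t\|^2}\Lambda+\frac\Lambda2D_t^2 .
\]
As $G_t\le V_1\le W_1$, Lemma~\ref{lem:eb} gives $G_t\le4R_t^2/\mu$. Using $1+2\omega\le6\omega$ and $4/\Lambda\le\Lambda$, we get the third inequality in \eqref{eq:three} with $c_3=\omega(\Lambda+24/\mu)\ge c_1$. Lemma~\ref{lem:rate} now gives \eqref{eq:rate}. Summing $D_j\le\sqrt{8W_j/\nu}$ over $j>t$, with $\sum_{l\ge1}(1-\varrho)^{l/2}\le2/\varrho$, completes the proof of (a).

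\emph{Step 6: the final phase.} Since $\ro^t$ and $\De^t$ tend to zero, the vectors $-\p^t$, $\m^t$, and $\widetilde\m^{t+1}$ tend to $\g(\x^\infty)$. For $i\notin K$, eventually $|p_i^t|<\gamma$, so $x_i^t=0$. For $i\in K$,
\[
x_i^t-\tau_t\widetilde m_i^{t+1}=x_i^\infty+\gamma\tau_t\sgn(x_i^\infty)+o(1),
\]
so eventually the clip is inactive. From then on $e_t=\widehat e$, $\beta_t=\alpha$, and $(\g^t+\q^t)_K=\Hb\ub^t$. Thus \eqref{eq:inertial} reduces to \eqref{eq:local}.
\end{proof}

\subsection{Convergence up to the Stability Boundary}

The wider range \eqref{eq:tight} corresponds to $\Lambda>M$. No smaller $\Lambda$ is possible for \eqref{eq:local}. Indeed, the characteristic polynomial $\lambda^2+(\widehat eM-\alpha-1)\lambda+\alpha$ takes the value $\widehat e(\Lambda-M)$ at $\lambda=-1$, so it has a root in $(-\infty,-1]$ when $\Lambda\le M$.

To reach this boundary, fix any $\Lambda\ge2$ and $\nu\in(0,\Lambda)$. A \emph{restart from $\z$} computes
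\[
\z^+=\eta\big(\z-\g(\z)/L;\ \gamma/L\big),\qquad \p^+=L(\z-\z^+)-\g(\z)\in\partial f(\z^+).
\]
It then sets both the current and the previous iterate to $\z^+$, sets the memory to $-\p^+$, and keeps $\tau$. The \emph{restarted algorithm} takes a restart from $\x^0$ as its first iteration. Afterwards it follows Algorithm~\ref{algo}, with one exception. A step with $\|\A\De^{t+1}\|^2>(\Lambda-\nu)D_{t+1}^2$ is discarded and replaced by a restart from whichever of $\x^t$ and $\bar\x^t$ has the smaller objective value.

\begin{prop}
\label{prop:restart}
For every instance and initialization, the restarted algorithm converges linearly to a solution and satisfies \eqref{eq:rate}. If the limit is nondegenerate and $M\le\Lambda-\nu$, then only finitely many restarts occur, and the conclusion of Proposition~\ref{prop:clip}(b) holds.
\end{prop}

Since $\nu$ may be arbitrarily small, this covers every $\widehat e$ in \eqref{eq:tight}.

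\begin{proof}
Every state satisfies \eqref{eq:consistent}, so Steps 1--5 apply to each accepted step, provided that restarts do not increase $V_t$. Consider a restart from $\z$ at time $t\ge1$. By \eqref{eq:Epos} and the choice of $\z$, we have $V_t\ge(1+2\omega)G(\z)$. The new state has
\[
D_{t+1}=0,\qquad V_{t+1}=(1+2\omega)G(\z^+),\qquad \ro^{t+1}=(L\I-\A^T\A)(\z-\z^+).
\]
The subgradient inequality for $\p^+$ gives
\begin{equation}
G(\z)-G(\z^+)\ge\frac L2\|\z-\z^+\|^2\ge\frac{R_{t+1}^2}{2L}.
\label{eq:ista}
\end{equation}
In particular $V_{t+1}\le V_t$. Step 5 applies to the new state and gives $W_{t+1}\le2c_3R_{t+1}^2$. Since $\zeta\le1/(32(1+L)^2)\le1/(4L)$ and $1-\theta\le1/2$,
\[
W_t-W_{t+1}\ge\Big(\frac1{2L}-\zeta\Big)R_{t+1}^2\ge\zeta R_{t+1}^2\ge2\varrho W_{t+1}.
\]
As $\varrho\le1/2$, we again have $W_{t+1}\le(1-\varrho)W_t$. By \eqref{eq:ista}, a restart moves the current iterate by at most $D_t/2+\sqrt{2W_t/L}$. All moves therefore decay geometrically, which proves linear convergence.

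If the limit is nondegenerate, then as in Step 6, eventually $x_i^t=0$ and $|\widetilde m_i^{t+1}|<\gamma$ for all $i\notin K$. Every proposed step is then supported on $K$, and it is accepted because $M\le\Lambda-\nu$. The rest of Step 6 is unchanged.
\end{proof}

\subsection{Random Matrices with i.i.d.\ Entries}

Let $A_{ij}=X_{ij}/\sqrt n$, where $(X_{ij})_{i,j\ge1}$ are i.i.d.\ with mean zero, variance one, and finite fourth moment. If $N/n\to\kappa\in(0,\infty)$, then $L\to(1+\sqrt\kappa)^2$ almost surely~\cite{YBK}. This limit is below $2(1-\kappa)$ exactly when $\kappa<1/9$.

For such $\kappa$, Proposition~\ref{prop:eamp}(a) applies with $e=1$. Almost surely, for all large $n$, AMP in the form \eqref{eq:eamp} converges linearly for every $\y$, $\gamma$, and initial state, even if these depend on $\A$. For arbitrary $\kappa$, Proposition~\ref{prop:clip} gives the same conclusion for Algorithm~\ref{algo} with any fixed $\Lambda>\max\{2,(1+\sqrt\kappa)^2\}$. Neither statement needs the spectrum of the data dependent matrix $\Hb$.

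\section{Explicit Examples}

Two small examples, both checkable by hand, complement the analysis.

\emph{Failure of eAMP on an open set.} The instances in Proposition~\ref{prop:eamp} have orthogonal columns, but genericity does not restore convergence. Let $n=2$, $N=1$, $0<e<1/8$, and $h=e\|\A\|^2\in(29/14,19/8)$. Condition \eqref{eq:apriori} holds, since $h<4-2e$. In \eqref{eq:z} with $b=1/2$, we have $\beta_1=3/2-e$ and $\beta_3=(15-8e)/14>1$. Thus $1+\beta_3<h<1+\beta_1$, and
\[
z_2=(1+\beta_1-h)d+h\ge h,\qquad z_4=(1+\beta_3-h)z_3-\beta_3z_2+h .
\]
Hence $z_3<0$ or $z_4<0$. The construction in the proof of Proposition~\ref{prop:eamp} applies with $J=4$ and a bound $B$ independent of $h$. So eAMP fails from the zero initialization whenever $0<\A^T\y-\gamma<\gamma\|\A\|^2/B$. These pairs $(\A,\y)$ form a nonempty open set.

\emph{Neither correction suffices alone.} If only the clip is added to eAMP, the preceding example still fails. The clip acts only at the end of an excursion, where it sets $\psi_{t+j}=\chi z_{j-1}/\tau_{t+j-1}\in[0,2\gamma]$, so the iteration is again at rest.

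Conversely, omit the clip from Algorithm~\ref{algo}. Take $n=4$, $N=3$, $\gamma=1$, $\delta=1/4$, $\A^T\A=\frac{333}{32}\I$, $\A^T\y=\frac{137}{32}\mathbf 1$, and $\Lambda=21/2>L$. While $\|\x^t\|_0=1$, we have $e_t=1/3$, and the value $\tau_t=4/3$ is preserved. With $\pi_i^t=\frac43(m_i^t+\frac{137}{32})$, each coordinate obeys
\[
\pi_i^{t+1}=\tfrac34\pi_i^t+\tfrac{111}{32}x_i^t,\qquad
x_i^{t+1}=\eta\big(x_i^t-\pi_i^{t+1}+\tfrac{137}{24};\ \tfrac43\big).
\]
This map has the cycle $(x,\pi)=(1,\frac{27}8)\to(0,6)\to(0,\frac92)\to(1,\frac{27}8)$. Starting the three coordinates at the three different points of the cycle keeps $\|\x^t\|_0=1$, and gives an orbit of period three.

\section{Conclusion}

The local stability proved in~\cite{MKSB} becomes global linear convergence when $\smax(\A)<\sqrt e\,(1-N/n)$. For fixed $e<1$, the order $1-N/n$ is the best possible for eAMP. Algorithm~\ref{algo} has no such restriction. It converges linearly on every instance from every initialization, and near a nondegenerate solution it follows the local recursion of eAMP. With restarts, this holds up to the boundary at which that recursion loses stability. We have not determined the best constant in Proposition~\ref{prop:eamp}, and we do not claim that the clipped iterates follow the state evolution of AMP.

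\begin{thebibliography}{99}
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol. 106, 2009.
\bibitem{BM} M. Bayati and A. Montanari, ``The LASSO risk for Gaussian matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{Rush} C. Rush, ``An asymptotic rate for the LASSO loss,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{RSFS} S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, ``On the convergence of approximate message passing with arbitrary matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
\bibitem{RFSK} S. Rangan, A. K. Fletcher, P. Schniter, and U. S. Kamilov, ``Inference for generalized linear models via alternating directions and Bethe free energy minimization,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{ZMLL} X. Zhu, Y. Ma, X. Li, and T. Li, ``Alternating subspace method for sparse recovery of signals,'' arXiv:2407.07436.
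\bibitem{MKSB} Y. Ma, M. Kang, J. W. Silverstein, and D. Baron, ``Local convergence of an AMP variant to the LASSO solution in finite dimensions,'' arXiv:2007.09299, 2020.
\bibitem{iPiano} P. Ochs, Y. Chen, T. Brox, and T. Pock, ``iPiano: Inertial proximal algorithm for nonconvex optimization,'' \emph{SIAM J. Imaging Sci.}, vol. 7, 2014.
\bibitem{Polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 4, 1964.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{iPiasco} P. Ochs, T. Brox, and T. Pock, ``iPiasco: Inertial proximal algorithm for strongly convex optimization,'' \emph{J. Math. Imaging Vis.}, vol. 53, 2015.
\bibitem{HYY} B. He, Y. You, and X. Yuan, ``On the convergence of primal-dual hybrid gradient algorithm,'' \emph{SIAM J. Imaging Sci.}, vol. 7, 2014.
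\bibitem{AG} G. Andrew and J. Gao, ``Scalable training of $L^1$-regularized log-linear models,'' in \emph{Proc. ICML}, 2007.
\bibitem{AR} K. J. \AA str\"om and L. Rundqwist, ``Integrator windup and how to avoid it,'' in \emph{Proc. Amer. Control Conf.}, 1989.
\bibitem{OC} B. O'Donoghue and E. Cand\`es, ``Adaptive restart for accelerated gradient schemes,'' \emph{Found. Comput. Math.}, vol. 15, 2015.
\bibitem{Hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Natl. Bur. Stand.}, vol. 49, 1952.
\bibitem{BNPS} J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, ``From error bounds to the complexity of first-order descent methods for convex functions,'' \emph{Math. Program.}, vol. 165, 2017.
\bibitem{YBK} Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, ``On the limit of the largest eigenvalue of the large dimensional sample covariance matrix,'' \emph{Probab. Theory Relat. Fields}, vol. 78, 1988.
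\end{thebibliography}
\end{document}
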